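# Limits of scale-invariant regularization and wavelet shrinkage on the variable exponent Besov space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsuji and Suzuki showed that sparse deep networks gain a poly-log factor in the estimation error when the target is rough only near one point, and that linear estimators miss this gain. We determine how far this separation extends to nonlinear estimators. We prove a lower bound for least squares with any homogeneous penalty that behaves covariantly under translations and dilations. The bound depends on the penalty only through its scaling exponent and its Rademacher type, and it is attained for every type at most one, apart from one borderline case. Every such penalty above the critical scaling loses a power of $\log n$ or of $n$, even with oracle tuning. For general convex penalties, the statement concerns two regularization parameters a factor of two apart. For higher-order total variation and for two-layer networks with weight decay, it holds at every single parameter. We also answer the question of Tsuji and Suzuki on wavelet shrinkage: the best level-wise rule loses exactly the factor $(\log\log n)^{2s/(2s+d)}$.

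## 1 Introduction

A common explanation for the success of deep learning is that it adapts to the local smoothness of the target. The usual evidence is a comparison with linear estimators on Besov spaces (Suzuki, 2019). On these spaces, however, the minimax rate is also attained by wavelet shrinkage (Donoho and Johnstone, 1998) and, in a range of parameters, by total variation regularization (Mammen and van de Geer, 1997). Besov rates in that range cannot tell these notions of adaptivity apart.

Tsuji and Suzuki (2021) introduced a finer test. They considered the unit ball of $B^{s(x)}_{p,q}([0,1]^d)$ with
$$s(x)=s+\beta\|x-c\|_2^\alpha ,$$
and the union $\mathcal G$ of these balls over $c$. They proved that a sparse ReLU network improves on $n^{-2s/(2s+d)}$ by a power of $\log n$ when $\alpha$ is small, while for $p\le2$ no linear estimator does. They left the performance of wavelet shrinkage open.

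In this study, we show that $\mathcal G$ also separates the standard nonlinear methods. Put
$$s'=s+\frac d2-\frac dp,\qquad V=(\log n)^{-d/\alpha},\qquad \mathcal R_n=n^{-\frac{2s}{2s+d}}\,V^{\frac{2s'}{2s+d}} .$$
Here $V$ is the volume of the region in which the target is effectively rough, and $\mathcal R_n$ is an attainable benchmark. For $\chi>0$, define
$$\mathcal R_n(\chi)=\begin{cases}\mathcal R_n\,V^{-\frac{2s\chi}{2s+d}}&(s'\ge s\chi),\\[2pt] n^{-\frac{2s'}{2s'+d\chi}}&(s'<s\chi).\end{cases}$$
In both cases $\mathcal R_n(\chi)/\mathcal R_n\to\infty$. The lower bound of Tsuji and Suzuki for linear estimators is $\mathcal R_n(1)$.

| Estimator | Estimation error on $\mathcal G$ | Source |
|---|---|---|
| Sparse deep network ($p\le2$, bounded targets) | $\lesssim\mathcal R_n(\log n)^{\frac{6s}{2s+d}}(\log\log n)^{C}$ | Tsuji and Suzuki |
| Linear ($p\le 2$) | $\gtrsim\mathcal R_n(1)$ | Tsuji and Suzuki |
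| Penalty of type $u$ and scaling exponent $\kappa$ | $\gtrsim\mathcal R_n\big(\frac{\kappa+d/2}{\kappa+d/u}\big)$ | Theorem 3.1 |
| Total variation of order $k>d/2$ | $\gtrsim\mathcal R_n\big(1-\frac d{2k}\big)$ | Theorem 3.2 |
| Two-layer network with weight decay | $\gtrsim\mathcal R_n\big(\frac{d+2}{d+3}\big)$ | Theorem 3.2 |
| Best level-wise wavelet shrinkage | $\asymp\mathcal R_n(\log\log n)^{\frac{2s}{2s+d}}$ | Theorem 5.1 |
| Location-dependent thresholds | $\lesssim\mathcal R_n$ | Theorem 4.2 |

*Table 1. Theorem 3.1 holds in both the regression model and the white noise model. Our other theorems are proved in the white noise model.*

Our contributions are the following.

- We prove one lower bound for all scale-invariant penalties, convex or not. The proof needs no description of the penalty's unit ball. It magnifies good fits to signals on the small rough region and adds up their translates. The result fits the noise on the whole domain at no greater cost.
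- We show that the bound is attained. This identifies the best possible rate among all penalties with a given scaling exponent and a given type $u\le1$.
- We determine the exact rate of level-wise wavelet shrinkage. The lower bound includes data-driven thresholds and empirical Bayes rules.

## 2 Mathematical preparations

### 2.1 Notation

Let $\Omega=[0,1]^d$. We fix $\alpha,\beta>0$, $0<p,q\le\infty$ and $s>\nu:=d(1/p-1/2)_+$, so that $s'>0$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$. A *dyadic* number is an element of $\{1,2,4,\dots\}$.

Let $\mathcal Q_m$ be the partition of $\Omega$ into $m^d$ equal cubes. Fix $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le1$ and $\int\phi\ge3/4$. Let $\phi_I$ be its copy, of the same height, on the cube $I$. For $\epsilon\in\{\pm1\}^{\mathcal Q_m}$, put
$$\Phi_\epsilon=\sum_I\epsilon_I\phi_I,\qquad H_\epsilon=\sum_I\epsilon_I\mathbf 1_I .$$
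Then $\|\Phi_\epsilon\|_2=\|\phi\|_2\le1$, $\|H_\epsilon\|_2=1$ and $\langle H_\epsilon,\Phi_\epsilon\rangle\ge3/4$.

### 2.2 Nonparametric regression and the white noise model

In the *regression model*, $Y_i=f^\circ(X_i)+\xi_i$ for $i\le n$, with independent uniform $X_i$ and standard normal $\xi_i$. We write
$$\langle f,g\rangle_n=\frac1n\sum_if(X_i)g(X_i),\qquad Z(f)=\frac1n\sum_i\xi_if(X_i).$$

In the *white noise model*, we observe $Y(f)=\langle f^\circ,f\rangle+n^{-1/2}W(f)$, where $W$ is the isonormal process on $L_2(\Omega)$. Least squares is computed after a discretization $P$. This is an orthogonal projection of finite rank $N\ge n$ such that
$$\|f-Pf\|_2\lesssim N^{-1/d}\|\nabla f\|_2\qquad(f\in C_c^\infty((0,1)^d)).$$
Pixel averages and truncated wavelet expansions are examples. We write $\langle f,g\rangle_n=\langle Pf,Pg\rangle$ and $Z(f)=n^{-1/2}W(Pf)$.

In both models, minimizing the squared loss means maximizing the *gain*
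$$G(f)=2\langle f^\circ,f\rangle_n+2Z(f)-\|f\|_n^2 ,$$
which satisfies
$$2Z(f)-2\|f\|_n^2-\|f^\circ\|_n^2\le G(f)\le 2Z(f)+\|f^\circ\|_n^2. \tag{2.1}$$
We measure the error by
$$\mathcal E(f)=\max\{\|f-f^\circ\|_2^2,\ \|f-f^\circ\|_n^2\}.$$
In the white noise model this is simply $\|f-f^\circ\|_2^2$.

### 2.3 Variable exponent Besov space

We use the definition of Tsuji and Suzuki. Let $s_{\max}=\max_\Omega s(x)$ and $M=\lfloor s_{\max}\rfloor+1$. Let $\Delta_y^Mf(x)$ be the $M$-th difference, set to zero unless $x,x+My\in\Omega$. Put
$$\omega^*(f,t)=\sup_{\|y\|_2\le t}\|t^{-s(\cdot)}\Delta^M_yf\|_p,\qquad \|f\|_{B^{s(x)}_{p,q}}=\|f\|_p+\Big(\int_0^1\omega^*(f,t)^q\frac{dt}t\Big)^{1/q},$$
with $\sup_{t>0}$ when $q=\infty$. The unit ball is $U_c$, and $\mathcal G=\bigcup_{c\in\Omega}U_c$. In all lower bounds we take $c=(\frac12,\dots,\frac12)$.

**Lemma 2.1.** *Let $f\in C^M(\mathbb R^d)$ be supported in $c+[0,\rho]^d\subset\Omega$, with $\|f\|_\infty\lesssim a$ and $\|D^Mf\|_\infty\lesssim a\omega^M$. If $\omega\ge1$ and $\rho^\alpha\log\omega\lesssim1$, then $\|f\|_{B^{s(x)}_{p,q}}\lesssim a\rho^{d/p}\omega^s$.*

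The proof is in Appendix A.1. For dyadic $k$ and $1/\rho$, and $\epsilon\in\{\pm1\}^{\mathcal Q_k}$, our test functions are
$$f_\epsilon(x)=a\,\Phi_\epsilon\Big(\frac{x-c}\rho\Big),\qquad r:=\|f_\epsilon\|_2=a\rho^{d/2}\|\phi\|_2 . \tag{2.2}$$

**Lemma 2.2.** *Fix $\chi>0$ and a dyadic $k_0$. For large $n$ we can choose dyadic $k\ge k_0$ and $1/\rho$ such that $\rho\to0$,*
$$k^d\rho^{-d\chi}/n\asymp\mathcal R_n(\chi),$$
*and all $f_\epsilon$ lie in $U_c$ whenever $r^2\le k^d\rho^{-d\chi}/n$. If $s'\ge s\chi$, these functions tend to zero uniformly.*

*Proof.* Lemma 2.1 with $\omega=k/\rho$ bounds the norm of $f_\epsilon$ by $Crk^s\rho^{-s'}$, provided $\rho^\alpha\log(k/\rho)\lesssim1$. It therefore suffices that
$$k^{2s+d}\le c_1n\rho^{2s'+d\chi}$$
for a small constant $c_1$. If $s'\ge s\chi$, take $\rho\asymp(\log n)^{-1/\alpha}$ and the largest such $k$. Then $a\asymp r\rho^{-d/2}\to0$. If $s'<s\chi$, take $k=k_0$ and the smallest such $\rho$. Both choices satisfy the proviso, and substitution gives $\mathcal R_n(\chi)$. ∎

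### 2.4 Scale-invariant penalties

**Definition 2.1.** Let $0<u\le2$ and $\kappa>-d/2$. Let $\mathcal X$ be a vector space of square-integrable functions on $\Omega$. A map $J:\mathcal X\to[0,\infty)$ is a *$(u,\kappa)$-penalty* if the following hold for some $C_0$.

- **(A1) Homogeneity.** $J(af)=|a|J(f)$ for $a\in\mathbb R$.
- **(A2) Type $u$.** $\mathbb E\,J(\sum_i\zeta_if_i)^u\le C_0\sum_iJ(f_i)^u$ for finite sums with independent uniform signs $\zeta_i$.
- **(A3) Scaling.** If $z+h\Omega\subset\Omega$ with $h>0$, then $f(z+h\,\cdot)\in\mathcal X$ and $J(f(z+h\,\cdot))\le C_0h^\kappa J(f)$.

Every seminorm satisfies (A1) and (A2) with $u=1$, so for seminorms only (A3) is an assumption. The main examples are as follows.

1. $\|D^kf\|_u$ with $1\le u\le2$ has type $u$ and $\kappa=k-d/u$. The total variation of order $k$, which is the total mass of the measure $D^kf$, has $u=1$ and $\kappa=k-d$. For $d=1$ it gives locally adaptive regression splines.
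2. The Besov seminorm $|f|_{B^\tau_{u,u}}$ with $u\le1$, defined by differences, has type $u$ and $\kappa=\tau-d/u$.
3. Let $J_L(f)=\inf\prod_{l\le L}\|A^{(l)}\|_F$ over all ReLU networks of depth $L$ and any width that represent $f$, where $A^{(l)}$ are the weight matrices. By rebalancing the layers, the least weight decay cost $\sum_l\|A^{(l)}\|_F^2$ equals $LJ_L(f)^{2/L}$. Placing networks in parallel gives (A2) with $u=2/L$. Rescaling the first layer gives (A3) with $\kappa=1$.

A *regularized fit* is a maximizer over $\mathcal X$ of $G(f)-\Lambda(J(f))$, where $\Lambda:[0,\infty)\to[0,\infty]$ is nondecreasing and $\Lambda(0+)=\Lambda(0)=0$. This includes constraints $J\le t$ with $t>0$. The function $\Lambda$ may depend on the data and on $f^\circ$. Every regularized fit $\hat f$ satisfies
$$J(g)\le J(\hat f)\ \Longrightarrow\ G(g)\le G(\hat f). \tag{2.3}$$

## 3 Lower bound of the estimation error of regularized least squares

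### 3.1 General penalties

We first extract a pattern of independent signs from the noise.

**Lemma 3.1.** *Let $m\to\infty$ with $m^d\le n^{1-c_1}$ for some $c_1>0$, and put $\delta=\sqrt{2m^d/(\pi n)}$. In either model there is a uniformly distributed $\epsilon\in\{\pm1\}^{\mathcal Q_m}$ with the following property. For every deterministic family $(g_\epsilon)$ of square-integrable functions,*
$$\mathbb E\|g_\epsilon\|_n^2\le\mathbb E\|g_\epsilon\|_2^2,\qquad Z(g_\epsilon)=\delta\langle H_\epsilon,g_\epsilon\rangle+o_P(\delta)\|g_\epsilon\|_2 ,$$
*where the $o_P$ term is uniform over families.*

*Proof.* Note that $n^{-1/2}=o(\delta)$.

In the white noise model, let $\epsilon_I=\operatorname{sign}W(\mathbf 1_I)$. Given $\epsilon$, the variable $Z(g)$ has mean $\delta\langle PH_\epsilon,g\rangle$ and variance at most $\|g\|_2^2/n$. For any $\tilde\phi\in C_c^\infty((0,1)^d)$, replacing each $\mathbf 1_I$ by $\tilde\phi_I$ gives
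$$\|H_\epsilon-PH_\epsilon\|_2\le\|1-\tilde\phi\|_2+CmN^{-1/d}\|\nabla\tilde\phi\|_2 .$$
Hence the left side tends to zero uniformly in $\epsilon$. Also $\|g\|_n\le\|g\|_2$.

In the regression model, let $\epsilon_I$ be the sign of $\sum_{X_i\in I}\xi_i$, using an auxiliary fair coin for empty cubes. Then $\epsilon$ is independent of the design, which gives the first claim. Let $n_I$ be the number of design points in $I$. Given the design and $\epsilon$, the vector $\xi$ has covariance at most the identity, and $\xi_i$ has mean $\epsilon_I\sqrt{2/(\pi n_I)}$ for $X_i\in I$. By Chernoff's inequality, $\max_I|n_Im^d/n-1|=o_P(1)$. Hence
$$Z(g_\epsilon)=\delta\langle H_\epsilon,g_\epsilon\rangle_n+o_P(\delta)\|g_\epsilon\|_n .$$
Given $\epsilon$, the variable $\|g_\epsilon\|_n^2$ has mean $\|g_\epsilon\|_2^2$. The inner product has mean $\langle H_\epsilon,g_\epsilon\rangle$ and variance at most $\|g_\epsilon\|_2^2/n$. The second claim follows. ∎

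The next lemma is the main step. It shows that an accurate fit must reduce the training loss by much more than the energy of the signal.

**Lemma 3.2.** *Let $J$ be a $(u,\kappa)$-penalty, let $K\ge1$, and put*
$$\chi=\frac{\kappa+d/2}{\kappa+d/u}\in(0,1]. \tag{3.1}$$
*In either model, for large $n$ there is $f^\circ\in\mathcal G$ with $r^2=\|f^\circ\|_2^2\asymp_K\mathcal R_n(\chi)$ such that the following holds with probability at least $3/4$. We have $\|f^\circ\|_n\le5r$, and every regularized fit with $\|\hat f-f^\circ\|_2\le r/10$ satisfies $G(\hat f)\ge Kr^2$.*

*Proof.* **Parameters.** Take $k$ and $\rho$ from Lemma 2.2. Let $\ell$ be the largest dyadic number with $\ell\le c_K\rho^{-\chi}$, where $c_K\le1/2$ is fixed below. Put
$$m=k\ell,\qquad h=\ell\rho\le\tfrac12 .$$
Since $m^d\asymp_Kn\mathcal R_n(\chi)$, Lemma 3.1 applies. With its $\delta$, choose $a$ in (2.2) so that $\delta=K_1r$, where $K_1=50\sqrt{K+25}$. Then $r^2\asymp_K\mathcal R_n(\chi)$ and $r^2\le k^d\rho^{-d\chi}/n$, so all test functions lie in $\mathcal G$.

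**The target.** Let
$$t=\max_{\epsilon\in\{\pm1\}^{\mathcal Q_k}}\ \inf\{J(f):\|f-f_\epsilon\|_2\le r/10\},$$
and let $f^\circ$ be a test function attaining the maximum. Every fit within $r/10$ of $f^\circ$ has $J(\hat f)\ge t$. If $t=\infty$, there is no such fit, and Markov's inequality finishes the proof.

Otherwise fix $t'>t$. For each $\epsilon$ choose $F_\epsilon\in\mathcal X$ with
$$J(F_\epsilon)\le t',\qquad\|F_\epsilon-f_\epsilon\|_2\le r/10,\qquad F_{-\epsilon}=-F_\epsilon .$$

**A competitor built from the noise.** From now on, $\epsilon\in\{\pm1\}^{\mathcal Q_m}$ is the random pattern of Lemma 3.1. For a tile $S\in\mathcal Q_\ell$ with lower corner $x_S$, regard the restriction $\epsilon^S$ of $\epsilon$ to $S$ as a pattern on $\mathcal Q_k$. The map $x\mapsto c+h(x-x_S)$ sends $S$ onto $c+[0,\rho]^d$, and it sends $\Omega$ into $\Omega$. Define on $\Omega$
$$g_S(x)=a^{-1}F_{\epsilon^S}\big(c+h(x-x_S)\big),\qquad g_0=\sum_Sg_S .$$

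The errors $e_S=g_S-\Phi_\epsilon\mathbf 1_S$ need not be supported in $S$. However, they are independent and symmetric, and
$$\|e_S\|_2^2\le a^{-2}h^{-d}r^2/100\le\ell^{-d}/100 .$$
The cross terms vanish in expectation, so $\mathbb E\|g_0-\Phi_\epsilon\|_2^2\le1/100$. Consequently $\mathbb E\|g_0\|_n^2\le1.21$.

The $g_S$ are also independent and symmetric. Thus (A1)–(A3) give
$$\mathbb E\,J(g_0)^u\le C_0\ell^d\,(C_0a^{-1}h^\kappa t')^u .$$
By Markov's inequality, the four bounds
$$\|g_0-\Phi_\epsilon\|_2\le\tfrac12,\qquad\|g_0\|_n^2\le50,\qquad\|f^\circ\|_n\le5r,\qquad J(g_0)\le Ca^{-1}\ell^{d/u}h^\kappa t'$$
each fail with probability at most $1/25$.

The first bound gives $\langle H_\epsilon,g_0\rangle\ge1/4$ and $\|g_0\|_2\le3/2$. By Lemma 3.1, for large $n$ all four bounds and $Z(g_0)\ge\delta/5$ hold on an event $\mathcal A(t')$ of probability at least $3/4$.

**Comparison.** Put $g=\delta g_0/500$. On $\mathcal A(t')$, (2.1) gives
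$$G(g)\ge\frac{\delta^2}{1250}-\frac{\delta^2}{2500}-25r^2=Kr^2 .$$
Since $\delta/a\le K_1\rho^{d/2}$ and $h=\ell\rho$,
$$J(g)\le CK_1\rho^{\kappa+d/2}\ell^{\kappa+d/u}\,t'\le CK_1c_K^{\kappa+d/u}\,t'\le t'/2$$
once $c_K$ is small enough.

If $t>0$, take $t'=2t$. Then $J(g)\le J(\hat f)$, and (2.3) proves the claim. If $t=0$, infinitely many of the events $\mathcal A(1/i)$ occur with probability at least $3/4$. On that event, use $G(\hat f)\ge G(g)-\Lambda(J(g))$ and $\Lambda(0+)=0$. ∎

**Theorem 3.1.** *Let $J$ be a $(u,\kappa)$-penalty, let $\chi$ be given by (3.1), and let $0<\gamma\le1$. Write $\hat f_\mu$ for any minimizer of the squared loss plus $\mu J(f)^\gamma$. In either model, for large $n$ there is $f^\circ\in\mathcal G$ such that, with probability at least $3/4$ and simultaneously for all $\mu>0$,*
$$\begin{aligned}\mathcal E(\hat f_\mu)&\gtrsim\mathcal R_n(\chi)&&\text{if }\gamma<1,\\ \max\{\mathcal E(\hat f_\mu),\mathcal E(\hat f_{\mu/2})\}&\gtrsim\mathcal R_n(\chi)&&\text{if }\gamma=1 .\end{aligned}$$
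*The constants depend on $J$ only through $u,\kappa,C_0$. In particular, $J$ may vary with $n$.*

*Proof.* The criterion evaluated at $t\hat f_\mu$ is stationary at $t=1$, so
$$G(\hat f_\mu)=\|\hat f_\mu\|_n^2+\gamma\mu J(\hat f_\mu)^\gamma . \tag{3.2}$$
Comparison with $f=0$ gives $\mu J(\hat f_\mu)^\gamma\le G(\hat f_\mu)$. For $\gamma<1$ it follows that
$$G(\hat f_\mu)\le\|\hat f_\mu\|_n^2/(1-\gamma).$$
For $\gamma=1$, apply (3.2) at $\mu/2$ and use the optimality of $\hat f_{\mu/2}$:
$$\|\hat f_{\mu/2}\|_n^2=G(\hat f_{\mu/2})-\tfrac\mu2J(\hat f_{\mu/2})\ge G(\hat f_\mu)-\tfrac\mu2J(\hat f_\mu)\ge\tfrac12G(\hat f_\mu).$$

Now use Lemma 3.2, with $K=27/(1-\gamma)$ in the first case and $K=54$ in the second. Suppose that the errors in the statement were at most $r^2/100$. The corresponding fits would then have $\|\cdot\|_n^2\le(5.1r)^2<27r^2$. This gives $G(\hat f_\mu)<Kr^2$, contradicting the lemma. ∎

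**Remark 3.1.** For $\gamma=1$, the theorem excludes every faster rate that holds for a parameter $\mu\asymp\mu_n$ specified up to constants. The same proof works with any fixed ratio greater than one in place of $2$.

**Remark 3.2.** Penalties of type $2$ have $\chi=1$, as linear estimators do. Weight decay at a fixed depth $L\ge3$ has $\gamma=2/L<1$ and $\chi=(d+2)/(dL+2)$. If $p\le 1$ and we penalize by the seminorm of $B^s_{p,p}$ itself, then $\chi=s'/s$ and $\mathcal R_n(\chi)=n^{-2s/(2s+d)}$. This penalty therefore obtains no poly-log gain at all.

### 3.2 Penalties with known entropy

If the size of the unit ball is known, the whole regularization path can be excluded. We use the following two conditions, with $\tau>d/2$.

- **(E)** There is a finite-rank orthogonal projection $\Pi$ such that the $L_2$ covering numbers satisfy $\log\mathcal N(\eta,(1-\Pi)\{J\le1\})\lesssim\eta^{-d/\tau}$ for $\eta>0$.
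- **(B)** $J(\Phi_\epsilon)\lesssim m^\tau$ for all $m$ and all $\epsilon\in\{\pm1\}^{\mathcal Q_m}$.

**Theorem 3.2.** *Let $J$ satisfy (A1), (A3) with $\kappa>-d/2$, (E) and (B). Put $\chi=(\kappa+d/2)/\tau$. In the white noise model there are $f^\circ=f^\circ_n\in\mathcal G$ such that, with probability tending to one, every regularized fit satisfies $\|\hat f-f^\circ\|_2^2\gtrsim\mathcal R_n(\chi)$.*

The proof is in Appendix A.2. We give two applications.

*Total variation of order $k>d/2$.* Modulo polynomials, the unit ball is bounded in $B^k_{1,\infty}$. Its $L_2$ entropy is therefore $O(\eta^{-d/k})$ (Edmunds and Triebel, 1996, Section 3.3). Condition (B) with $\tau=k$ follows by differentiation. Hence $\chi=1-d/(2k)$.

*Two-layer ReLU networks of unrestricted width with weight decay.* The penalty is the variation seminorm, whose unit ball is the closure of $\{J_2\le1\}$. Modulo constants, this ball has entropy $O(\eta^{-2d/(d+3)})$ (Siegel and Xu, 2024). Moreover, $H^{(d+3)/2}$ embeds in the variation space (Mao, Siegel and Xu, 2024). Hence (E) and (B) hold with $\tau=(d+3)/2$, and $\chi=(d+2)/(d+3)$. As the dimension grows, this approaches the value for linear estimators.

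## 4 Upper bound of the estimation error

Sections 4 and 5 concern the white noise model. Let $(\psi_\lambda)$ be the orthonormal tensor-product wavelet basis on $\Omega$ built from Cohen, Daubechies and Vial (1993). We take its smoothness and number of vanishing moments sufficiently large.

Let $\Gamma_j$ be the set of indices at level $j\ge1$, counting the scaling functions in the coarsest level. For $\lambda\in\Gamma_j$, choose a cube $I_\lambda\subset\Omega$ containing the support of $\psi_\lambda$, with a common side length $\asymp2^{-j}$ and centre $x_\lambda$. Put
$$\theta_\lambda=\langle f^\circ,\psi_\lambda\rangle,\qquad y_\lambda=Y(\psi_\lambda),\qquad w_\lambda=2^{j\beta\|x_\lambda-c\|_2^\alpha},$$
$$D_j=2^{jd}j^{-d/\alpha},\qquad A_j=2^{-js'}D_j^{-1/p}.$$
Thus $D_j$ is the effective number of coefficients at level $j$, and $A_j$ is their typical size. Comparison with an integral gives
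$$\sum_{\lambda\in\Gamma_j}w_\lambda^{-\eta}\lesssim_\eta D_j\qquad(\eta>0). \tag{4.1}$$

**Lemma 4.1.** *Uniformly in $c$ and $f^\circ\in U_c$, we have $\|(w_\lambda\theta_\lambda)_{\lambda\in\Gamma_j}\|_{\ell_p}\lesssim2^{-js'}$. Consequently, for every finite $v\in(0,p]$,*
$$\sum_{\lambda\in\Gamma_j}(w_\lambda^{1/2}|\theta_\lambda|)^v\lesssim D_jA_j^v .$$

The proof is in Appendix A.3. In particular, $\sum_{\Gamma_j}\theta_\lambda^2\lesssim2^{-2j(s-\nu)}$. The estimators that we construct discard the levels above $C\log n$, at a cost $O(1/n)$. We let $P$ be the projection onto the remaining levels.

A *threshold rule* with threshold $T$ satisfies $\hat\theta=0$ for $|y|\le T$, and $|\hat\theta-y|\lesssim T$ for all $y$. Put $z=y-\theta$. Distinguishing whether $|\theta|$ and $|z|$ exceed $T/2$ gives
$$(\hat\theta-\theta)^2\lesssim\min(\theta^2,T^2)+z^2\mathbf 1\{|z|>T/2\}.$$
Therefore
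$$\mathbb E(\hat\theta-\theta)^2\lesssim\min(\theta^2,T^2)+n^{-1}e^{-nT^2/16}. \tag{4.2}$$
We call these the bias term and the variance term.

For $1\le Q\le(\log n)^C$, let $j_1=j_1(Q)$ be an integer with $A_{j_1}^2\asymp Q/n$. Then $j_1\asymp\log n$, and
$$D_{j_1}\asymp2^{j_1d}V,\qquad D_{j_1}Q/n\asymp\mathcal R_n\,Q^{\frac{2s}{2s+d}} . \tag{4.3}$$

**Lemma 4.2.** *Let $b\ge0$ satisfy $s'>2bs/(2b+d)$. For all sufficiently small $\eta\ge0$, uniformly in $c$ and $f^\circ\in U_c$,*
$$\sum_j\sum_{\lambda\in\Gamma_j}\min\Big\{\theta_\lambda^2,\ \frac Qn2^{2b(j-j_1)}w_\lambda^\eta\Big\}\lesssim D_{j_1}\frac Qn .$$

*Proof.* Put $T_j^2=(Q/n)2^{2b(j-j_1)}$. For $v>0$ with $2\eta\le v\le\min(p,2)$, the summand is at most $T_j^{2-v}(w_\lambda^{1/2}|\theta_\lambda|)^v$. By Lemma 4.1, level $j$ contributes at most a constant times
$$D_jT_j^2(A_j/T_j)^v\lesssim D_{j_1}\frac Qn\,2^{e_v(j-j_1)}(1+|j-j_1|)^{d/\alpha},$$
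where $e_v=d+2b-v(s+d/2+b)$.

For $j\le j_1$, take $v$ so small that $e_v>0$. For $j>j_1$, take $v=\min(p,2)$. We have $e_2=-2s<0$. For $p<2$, the inequality $e_p=(2-p)b-ps'<0$ is equivalent to the hypothesis. Both series therefore converge. ∎

### 4.1 Sharpness of the lower bound

**Theorem 4.1.** *Let $0<u\le1$ and $\kappa>-d/2$. Define $\chi$ by (3.1), and suppose that $s'\ne s\chi$. There are a $(u,\kappa)$-penalty $J$ and deterministic $\mu_n$ such that the estimator with penalty $\mu J^u$ satisfies*
$$\sup_{f^\circ\in\mathcal G}\mathbb E\|\hat f_\mu-f^\circ\|_2^2\lesssim\mathcal R_n(\chi)\qquad\text{whenever }\mu\asymp\mu_n .$$

*Proof.* Let $\tau=\kappa+d/u$. Rotate the scaling functions so that some of them span the polynomials of degree at most $\lfloor\tau\rfloor$. Omitting these, define
$$J(f)^u=\sum_j2^{ju(\kappa+d/2)}\sum_{\lambda\in\Gamma_j}|\langle f,\psi_\lambda\rangle|^u .$$
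Since $\tau>d(1/u-1)$, the sum without omissions is equivalent to $\|f\|_{B^\tau_{u,u}}^u$ (Cohen, 2003, Sections 3.7 and 3.9). Taking the infimum over added polynomials and using Whitney's inequality gives $J\asymp|\cdot|_{B^\tau_{u,u}}$. Hence $J$ is a $(u,\kappa)$-penalty.

The minimization separates over coefficients, and the unpenalized ones cost $O(1/n)$. Consider a minimizer $t$ of $(y-t)^2+|t|^u$. It lies between $0$ and $y$, and it vanishes if $|y|\le1/2$. If $|y|\ge4$, comparison with $t=y$ gives $|t|\ge1$, and stationarity then gives $|y-t|\le1/2$. By scaling, our estimator is a threshold rule with
$$T_j=\tfrac12\mu^{1/(2-u)}2^{bj},\qquad b=\frac{u(\kappa+d/2)}{2-u},\qquad\frac{2b}{2b+d}=\chi .$$
Define the real number $j_0$ by $nT_{j_0}^2=1$. For any reference level $j_1$, the variance terms sum to
$$O(2^{j_0d}/n),\qquad 2^{j_0d}=2^{j_1d}(nT_{j_1}^2)^{-(1-\chi)/\chi}. \tag{4.4}$$

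Suppose that $s'>s\chi$. Take $Q=V^{-\chi}$ and $j_1=j_1(Q)$, and choose $\mu$ so that $nT_{j_1}^2\asymp Q$. Then $2^{j_0d}\asymp D_{j_1}Q$. Lemma 4.2 and (4.3) give the claim.

Suppose that $s'<s\chi$. Then $p<2$ and $e_p>0$. Choose $j_1$ and $\mu$ so that
$$2^{j_1(2s'+d\chi)}\asymp n,\qquad T_{j_1}\asymp2^{-j_1s'}.$$
By Lemma 4.1, the bias at level $j$ is $O(\min\{T_j^{2-p}2^{-jps'},2^{-2js'}\})$. The first expression increases geometrically and the second decreases geometrically. The total is therefore $O(2^{-2j_1s'})=O(\mathcal R_n(\chi))$. By (4.4), the variance is $O(2^{j_1d\chi}/n)$, which has the same order. ∎

**Remark 4.1.** The same proof with $w_\lambda=1$, $D_j=2^{jd}$ and $V=1$ shows that this penalty attains $n^{-2s/(2s+d)}$ on the ordinary ball of $B^s_{p,q}$ when $s'>s\chi$. In this range it is minimax for the constant exponent, and its defect appears only when the exponent varies.

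### 4.2 An attainable benchmark

**Theorem 4.2.** *There is an estimator with $\sup_{f^\circ\in\mathcal G}\mathbb E\|\hat f-f^\circ\|_2^2\lesssim\mathcal R_n$.*

*Proof.* Suppose first that $c$ is known. Take $j_1=j_1(1)$ and small $b,\eta>0$. Apply soft thresholding with
$$T_\lambda^2=n^{-1}2^{2b(j-j_1)_+}w_\lambda^\eta .$$
Lemma 4.2, used with exponents $0$ and $b$, bounds the bias by $CD_{j_1}/n$. For $x,w\ge1$ we have $e^{-xw^\eta/16}\lesssim e^{-x/32}w^{-1}$. By (4.1), the variance is at most a constant times
$$n^{-1}\sum_jD_j\exp\big(-2^{2b(j-j_1)_+}/32\big)\lesssim D_{j_1}/n\asymp\mathcal R_n .$$

Now let $c$ be unknown. Moving $c$ by $O(1/n)$ changes the weights at levels $j\le C\log n$ by bounded factors. Split $Y$ into two independent copies with doubled noise variance, by adding and subtracting an auxiliary white noise. From the first copy, compute the above estimator $f_i$ for each centre in a grid of mesh $1/n$. Select $f_{\hat\imath}$ by least squares on the second copy. For each $i$,
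$$\|f_{\hat\imath}-f^\circ\|_2^2\le\|f_i-f^\circ\|_2^2+Cn^{-1/2}\zeta\|f_{\hat\imath}-f_i\|_2 ,$$
where $\zeta$ is a maximum of $O(n^d)$ absolute standard normal variables. Hence the risk is $O(\mathcal R_n+\log n/n)=O(\mathcal R_n)$. ∎

## 5 Estimation error of wavelet shrinkage

A *band* is the set of $2^{jd}$ wavelet indices with a given level $j$ and a given orientation.

**Definition 5.1.** An estimator is a *level-wise shrinkage rule* if it has one of the following two properties.

- **(a)** The map $y\mapsto\hat\theta(y)$ commutes with all permutations of indices within a band.
- **(b)** On each band, $\hat\theta_\lambda=F(y_\lambda)$ for a nondecreasing function $F$. This function may depend on the band and, in any way, on all the data.

Class (b) contains soft and hard thresholding with thresholds chosen by any method, including Stein's unbiased risk estimate and cross-validation. Class (a) contains posterior means under priors that are exchangeable within bands, and their level-wise empirical Bayes versions.

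**Theorem 5.1.** *With the infimum taken over level-wise shrinkage rules,*
$$\inf_{\hat f}\sup_{f^\circ\in\mathcal G}\mathbb E\|\hat f-f^\circ\|_2^2\asymp\mathcal R_n(\log\log n)^{\frac{2s}{2s+d}} .$$

*Proof.* **Upper bound.** Take $Q=16\log(1/V)$, $j_1=j_1(Q)$ and a small $b>0$. Use soft thresholding with $T_j^2=(Q/n)2^{2b(j-j_1)_+}$. Lemma 4.2, with exponents $0$ and $b$, bounds the bias by $CD_{j_1}Q/n$. The variance is $O(2^{j_1d}e^{-Q/16}/n)=O(D_{j_1}/n)$. Now apply (4.3).

**The target for the lower bound.** Put
$$\rho=V^{1/d},\qquad B=\lceil2^d/V\rceil,\qquad Q=\tfrac12\log B,\qquad\vartheta=\sqrt{Q/n}.$$
Take a band at level $j=j_1(Q)+C_1$, and put $k=\lfloor2^{jd}/B\rfloor$. For large $n$, at least $(\rho2^j/2)^d\ge k$ wavelets of this band are supported in $c+[0,\rho]^d$. Let $f^\circ$ be $\vartheta$ times the sum of $k$ of them.

By Lemma 2.1, the norm of $f^\circ$ is at most $C\vartheta2^{j(s+d/2)}V^{1/p}\asymp\vartheta/A_j$. This is at most one for a large constant $C_1$. By (4.3), it now suffices to show that the risk is $\gtrsim k\vartheta^2$.

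**Rules of class (a).** The risk is the same for every placement of the $k$ nonzero coefficients in the band. It is therefore at least the Bayes risk for any prior on placements. Take $k$ disjoint blocks of $B$ indices, and place one nonzero coefficient uniformly and independently in each.

In one block, label the true position by $1$. Its posterior probability is
$$\pi=\frac{L_1}{\sum_{i\le B}L_i},\qquad L_i=\exp(n\vartheta y_i-Q/2).$$
Here $\mathbb EL_1=e^Q=\sqrt B$. The sum $\sum_{i\ge2}L_i$ has mean $B-1$ and variance at most $B^{3/2}$. Hence $\pi\to0$ in probability. The Bayes risk is at least $k\vartheta^2\mathbb E(1-\pi)^2\ge k\vartheta^2/2$ for large $n$.

**Rules of class (b).** Put $y_0=\vartheta+n^{-1/2}$. The observation of a nonzero coefficient exceeds $y_0$ with probability less than $1/4$. That of a zero coefficient does so with probability $B^{-1/4+o(1)}$. Since $k\to\infty$ and there are at least $k(B-1)$ zero coefficients, two things hold with probability tending to one:

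- at least $k/2$ nonzero coefficients have $y_\lambda\le y_0$;
- at least $k$ zero coefficients have $y_\lambda>y_0$.

If $F(y_0)<\vartheta/2$, the first group gives a loss of at least $k\vartheta^2/8$. Otherwise, the second group gives a loss of at least $k\vartheta^2/4$. ∎

## 6 Superiority of deep learning to scale-invariant regularization

We return to the regression model, with $p\le2$ and targets in $\mathcal G$ bounded by one. Theorem 4.2 of Tsuji and Suzuki (2021) bounds the risk of least squares over sparse deep networks by
$$C\,\mathcal R_n(\log n)^{\frac{6s}{2s+d}}(\log\log n)^{\frac{2ds'}{\alpha(2s+d)}} .$$
The same bound holds for $\mathbb E\,\mathcal E(\hat f)$, because the underlying oracle inequality is proved by first bounding the in-sample error (Schmidt-Hieber, 2020, proof of Lemma 4).

If $s'\ge s\chi$, the targets in Theorem 3.1 are bounded by one for large $n$, and the lower bound is
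$$\mathcal R_n(\log n)^{\frac{2sd\chi}{\alpha(2s+d)}} .$$
Hence, for $\alpha<d\chi/3$, the sparse network converges faster than least squares with any $(u,\kappa)$-penalty, in the sense of Theorem 3.1. For $\chi=1$ and $p=2$, this is the condition $\alpha<d/3$ under which Tsuji and Suzuki proved superiority to linear estimators.

## Related work

The closest work is Tsuji and Suzuki (2021), from which we take the class $\mathcal G$ and the question on wavelet shrinkage. Lemma 2.1 extends their norm estimate for a single B-spline, and Theorem 4.2 follows their idea of raising the resolution near $c$. Logarithmic corrections governed by the minimum of a variable exponent also occur in the spectral asymptotics of Karol and Nazarov (2020).

Positive results on adaptivity through regularization include Mammen and van de Geer (1997), Parhi and Nowak (2023), and Zhang and Wang (2023). For total variation methods, the pointwise bounds of Chatterjee (2024) and of Ghoshal and Chatterjee (2026) indicate that the best parameter depends on the local smoothness. Ongie and Parhi (2026) study the quasi-Banach spaces induced by weight decay.

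Bellec (2018) gave lower bounds for convex penalized estimators in terms of a noise barrier and a large-signal bias. Parkinson et al. (2024) bounded the error along the regularization path of two-layer networks by comparing the cost of the target with the cost of fitting the sample. Our proofs use the same conflict between signal and noise. The new step is Lemma 3.2, which relates the two costs by symmetry alone. It is a statistical relative of the minimality of $\dot B^\tau_{1,1}$ among translation and dilation invariant Banach spaces (see Meyer, 1992).

Cai (2008) showed that fixed coordinate-wise rules pay a logarithmic price for unknown constant smoothness, which pooling coefficients can remove. Theorem 5.1 shows that pooling a whole band still has a price when the smoothness varies and locations are ignored. The threshold inequality and the block prior used here are standard (Johnstone, 2019).

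## Conclusion

On the variable exponent Besov space, the loss of a scale-invariant penalty is bounded below in terms of a single index $\chi$. Linear estimators correspond to $\chi=1$, and every $(u,\kappa)$-penalty has $\chi>0$. Level-wise wavelet shrinkage does better than all of these penalties, but it still loses a power of $\log\log n$.

We have not treated the critical scaling $\kappa=-d/2$, which includes first-order total variation in the plane. Our matching upper bound is in the white noise model, and it excludes $u>1$ and $s'=s\chi$. It identifies the best penalty with given $(u,\kappa)$; a particular penalty can be worse, as two-layer networks show when $d\ge2$.

## A Proofs

### A.1 Proof of Lemma 2.1

Let $\|y\|_2\le t\le1$. Then $|\Delta_y^Mf|\lesssim a\min\{1,(\omega t)^M\}$. This difference vanishes outside a set of measure at most $(M+1)\rho^d$, on which $s(x)-s\lesssim\rho^\alpha+t^\alpha$.

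If $t\ge1/\omega$, then $(\rho^\alpha+t^\alpha)\log(1/t)\lesssim1$, so $t^{-s(x)}\lesssim t^{-s}$ on this set. If $t<1/\omega$, then
$$t^{-s(x)}=\omega^{s(x)}(\omega t)^{-s(x)}\lesssim\omega^s(\omega t)^{-s_{\max}} .$$
Hence
$$\omega^*(f,t)\lesssim a\rho^{d/p}\omega^s\min\{(\omega t)^{M-s_{\max}},(\omega t)^{-s}\}.$$
Since $M>s_{\max}$ and $s>0$, the last factor has bounded norm in $L_q(dt/t)$. Finally, $\|f\|_p$ and $\sup_{t>1}\omega^*(f,t)$ are $O(a\rho^{d/p})$. ∎

### A.2 Proof of Theorem 3.2

Take $k\ge k_0$ and $\rho$ from Lemma 2.2. Set $nr^2=c_2k^d\rho^{-d\chi}$, with a small $c_2\le1$ fixed at the end. Then $nr^2\to\infty$ and $r\to0$. The other constants below do not depend on $c_2$.

**Cost of the signal.** By the Gilbert–Varshamov bound, there are at least $e^{k^d/8}$ patterns on $\mathcal Q_k$ at mutual Hamming distance at least $k^d/4$. The corresponding $\Phi_\epsilon$ are $\|\phi\|_2$-separated.

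Suppose that each is within $\|\phi\|_2/10$ of a function with $J\le t$. These functions have norm at most $2$ and are $0.8\|\phi\|_2$-separated. By (E), $k^d/8\le C(t^{d/\tau}+1)$. So for large $k_0$, there is a pattern $\epsilon$ for which every such approximant has $J\gtrsim k^\tau$.

Let $f^\circ=f_\epsilon$, and suppose that a regularized fit satisfies $\|\hat f-f^\circ\|_2\le r/10$. Then $a^{-1}\hat f(c+\rho\,\cdot)$ is such an approximant. By (A3),
$$J(\hat f)\gtrsim a\rho^{-\kappa}k^\tau\asymp r(k\rho^{-\chi})^\tau=c_2^{-\tau/d}\,r(nr^2)^{\tau/d}. \tag{A.1}$$

**Upper bound for the noise.** By (E), $\tau>d/2$ and Dudley's inequality,
$$\mathbb E\sup\{Z(f):\|f\|_2\le1,\ J(f)\le m^\tau\}\lesssim\sqrt{m^d/n}.$$
We use Gaussian concentration and a union bound over dyadic $m$ with $m^d\ge nr^2$. With probability tending to one, for all such $m$ and all $f\in\mathcal X$,
$$Z(f)\lesssim n^{-1/2}\big(m^{d/2}\|f\|_2+m^{d/2-\tau}J(f)\big),\qquad Z(f)\le2\sqrt{N/n}\,\|f\|_2 . \tag{A.2}$$

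**Competitors.** Call a dyadic $m$ admissible if $nr^2\le m^d\le c_3N$. For small $c_3$, the assumption on $P$ gives $\|P\phi_I\|_2\ge\|\phi_I\|_2/2$ for all $I\in\mathcal Q_m$. Hence
$$\max_\epsilon Z(\Phi_\epsilon)=\sum_{I\in\mathcal Q_m}|Z(\phi_I)|$$
has mean $\gtrsim\sqrt{m^d/n}$. By Gaussian concentration, it exceeds half its mean for all admissible $m$, with probability tending to one.

Multiply the maximizing $\Phi_\epsilon$ by a small constant times $\sqrt{m^d/n}$. By (2.1) and (B), the resulting function $g_m$ satisfies
$$G(g_m)\ge c_4m^d/n-r^2,\qquad J(g_m)\le t_m:=Cm^{\tau+d/2}n^{-1/2}.$$

**Comparison.** For small $c_2$, (A.1) shows that $t_m\le J(\hat f)$ for the smallest admissible $m$. Let $m$ be the largest admissible value with this property. By (2.3) and (2.1),
$$c_4m^d/n\le2r^2+2Z(\hat f). \tag{A.3}$$

If $2m$ is not admissible, then $m^d\asymp N$. The second bound in (A.2), with $\|\hat f\|_2\le2r$, turns (A.3) into $N\lesssim nr^2$. This is impossible because $N\ge n$ and $r\to0$.

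Hence $J(\hat f)<t_{2m}$. Apply the first bound in (A.2) at $Dm$, where $D$ is a dyadic constant:
$$Z(\hat f)\lesssim D^{d/2}r\sqrt{m^d/n}+D^{d/2-\tau}m^d/n .$$
For large $D$, the last term is absorbed in (A.3), and we obtain $m^d\lesssim nr^2$. Therefore $J(\hat f)<t_{2m}\lesssim r(nr^2)^{\tau/d}$. This contradicts (A.1) when $c_2$ is small. Thus every regularized fit has error greater than $r^2/100\asymp\mathcal R_n(\chi)$. ∎

### A.3 Proof of Lemma 4.1

Write $f=f^\circ$. For $t\le t'\le2t$ we have $\omega^*(f,t)\le2^{s_{\max}}\omega^*(f,t')$. For $t\ge1/2$ we have $\omega^*(f,t)\lesssim\|f\|_p$. Hence $\sup_t\omega^*(f,t)\lesssim1$.

For a cube $I\subset\Omega$ with side $l$ and centre $x_I$, let $E_p(I)$ be the $L_p(I)$ distance from $f$ to the polynomials of degree less than $M$. The averaged form of Whitney's inequality (DeVore and Popov, 1988) states that
$$E_p(I)^p\lesssim l^{-d}\int_{\|y\|_2\le\sqrt d\,l}\int_I|\Delta_y^Mf(x)|^p\,dx\,dy,$$
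with suprema when $p=\infty$. Since $s(\cdot)$ is Hölder continuous, $l^{-s(x)}\asymp l^{-s(x_I)}$ on $I$. So for any family of cubes of side $l$ with bounded overlap,
$$\big\|\big(l^{-s(x_I)}E_p(I)\big)_I\big\|_{\ell_p}\lesssim\omega^*(f,\sqrt d\,l)\lesssim1 . \tag{A.4}$$

The coefficients at the coarsest level are bounded, because $B^s_{p,q}\hookrightarrow L_2$ for $s>\nu$. At the other levels we use the vanishing moments. For $p\ge1$ they give $|\theta_\lambda|\lesssim2^{j(d/p-d/2)}E_p(I_\lambda)$, and (A.4) proves the first claim.

For $p<1$, use $|\theta_\lambda|\lesssim2^{jd/2}E_1(I_\lambda)$. Let $\mathcal D_i(I)$ be the partition of $I$ into $2^{id}$ equal cubes. The best piecewise polynomial approximations on these partitions converge to $f$ in $L_p(I)$. Telescoping them, and using the equivalence of quasi-norms on polynomials and Fatou's lemma, gives
$$E_1(I)\lesssim\sum_{i\ge0}\sum_{I'\in\mathcal D_i(I)}|I'|^{1-1/p}E_p(I').$$
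Raising this to the power $p$, we obtain
$$(2^{js'}w_\lambda|\theta_\lambda|)^p\lesssim\sum_{i\ge0}2^{-ip(s+d-d/p)}\sum_{I'\in\mathcal D_i(I_\lambda)}\big(2^{(j+i)s(x_{I'})}E_p(I')\big)^p .$$
Sum over $\lambda\in\Gamma_j$ and apply (A.4) for each $i$. The series converges because $s+d-d/p>0$, which proves the first claim. The second claim follows from Hölder's inequality and (4.1). ∎
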